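# A short proof of the fourth-order suboptimality of nominal model predictive control in a smooth and regular setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Messerer, Baumgärtner, Lucia and Diehl state that nominal model predictive control (MPC) loses only $\mathcal O(\sigma^4)$ in expected cost under noise of level $\sigma$, and that its inputs are within $\mathcal O(\sigma^2)$ of the optimal ones. Their setting is a smooth, unconstrained, finite horizon problem with independent, bounded, zero mean noise and unique nondegenerate minimizers. We derive both estimates from a single inequality, obtained by completing a square, without differentiating the optimal value function or policy with respect to $\sigma$. Uniqueness and nondegeneracy are needed only at $\sigma=0$. We assume explicitly that the minimizers are locally bounded. The original proof uses this tacitly, and a polynomial example shows that both estimates can fail without it.

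**Index terms.** Certainty equivalence, nonlinear predictive control, stochastic optimal control.

## I. Introduction

Nominal model predictive control (MPC) plans as if there were no disturbances, applies the first planned input, and plans again from the state it then observes. With a shrinking horizon, this amounts to using the optimal feedback of the noise-free problem on the noisy system, which is known as certainty-equivalent control (CEC). For linear dynamics with quadratic cost and independent, additive, zero mean noise, nothing is lost by doing so. For nonlinear problems there is in general a loss, and one would like to know how it depends on the noise level $\sigma$.

Fourth-order estimates go back to Fleming's work in continuous time [1]. Mohamed et al. [2] obtain one for control-affine systems with quadratic input cost and a small time step. Messerer et al. [3] treat general smooth, unconstrained systems in discrete time. Both [2] and [3] expand the optimal cost and the cost of CEC in $\sigma$ and show that the coefficients below fourth order agree. In [3] this takes six lemmata, which carry derivatives up to third order through the dynamic programming (DP) recursion.

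Related results concern other problems or controllers. For convex problems with constraints, Yan and Reiffers-Masson [4] give regularity conditions under which the loss is at most proportional to the noise variance. For path integral control of a deterministic problem, Homburger et al. [5] obtain a fourth-order cost error by squaring a second-order input error. Anand and Gros [6] bound the optimality gap of an MPC policy, when its state-action value function is convex, by errors at the states that the optimal policy visits.

### A. Contribution and outline

We give a short proof of the main result of [3], its Theorem 1, under the smoothness, noise, regularity and boundedness conditions of Assumptions 1 to 4. The idea is to ask how much can be gained by deviating from CEC just once, by an amount $v$. Without noise, the deviation costs at least a multiple of $\|v\|^2$. Zero mean noise changes this by at most a multiple of $\sigma^2\|v\|$. The gain is therefore at most of order $\sigma^4$, and the optimal policy has only finitely many occasions to collect it.

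Two known ideas are combined here. Adding up the effects of single deviations is the performance difference lemma of Kakade and Langford [7]. Weighing quadratic growth against a perturbation with small Lipschitz constant is standard in parametric optimization [8, Sec. 4.4]. From [3] we retain the use of the implicit function theorem, now only for the noise-free problem, and the observation that zero mean noise has no first-order effect. No result of these works is assumed.

One point of the statement in [3] needs correction. Its hypotheses, read as conditions on global minimizers, allow these to escape to infinity as $\sigma\to0$, and the conclusion can then fail. Assumption 4 excludes this. It is weaker than the smoothness of the optimal policy on which the proof in [3] relies, so every case in which that proof is valid is covered here.

Section II sets up the problem and Section III contains the proof. Section IV shows that the orders are sharp and that Assumption 4 cannot be dropped. Section V concludes.

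### B. Notation and preliminaries

Norms are Euclidean, and smooth means $C^\infty$ jointly in all arguments, including a subscript $\sigma$. We write $g_\sigma(x)=\mathcal O(\sigma^p)$ if for every compact set $X$ there are $C,\sigma_X>0$ with $\|g_\sigma(x)\|\le C|\sigma|^p$ for all $x\in X$ and $|\sigma|\le\sigma_X$. For $\mathcal O(1)$ the bound is $C$.

Besides Taylor's theorem, we use two facts from calculus. First, if $g(p,w)$ is smooth and the random vector $w$ has compact support, then $\mathbb E_w\{g(p,w)\}$ is smooth and may be differentiated under the expectation. Second, if $F(p,u)$ is smooth and $\partial F/\partial u$ is invertible at a zero of $F$, then the nearby zeros form the graph of a smooth function of $p$ (implicit function theorem).

## II. Stochastic optimal control and suboptimality

We use the setting and notation of [3]. The system is

$$
x_{k+1}=f(x_k,u_k,\sigma w_k),\qquad k=0,\dots,N-1,
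$$

with state $x_k\in\mathbb R^{n_x}$, input $u_k\in\mathbb R^{n_u}$, noise $w_k\in\mathbb R^{n_w}$ and noise level $\sigma\in\mathbb R$. A trajectory costs $\sum_{k=0}^{N-1}L(x_k,u_k)+E(x_N)$.

### A. The stochastic optimal control problem

The least expected cost achievable by feedback is given by the DP recursion that starts from $V^\star_{\sigma,N}=E$ and continues with

$$
\begin{aligned}
Q^\star_{\sigma,k}(x,u)&=L(x,u)+\mathbb E_w\{V^\star_{\sigma,k+1}(f(x,u,\sigma w))\},\\
V^\star_{\sigma,k}(x)&=\min_u Q^\star_{\sigma,k}(x,u).
\end{aligned}\tag{1}
$$

The minimum is global, and the optimal policy $\pi^\star_{\sigma,k}(x)$ is a point where it is attained.

### B. Certainty-equivalent control and nominal MPC

Nominal MPC with a shrinking horizon, solved to global optimality, applies $\pi^{\rm cec}_k:=\pi^\star_{0,k}$. Its expected cost at noise level $\sigma$ is given by $V^{\rm cec}_{\sigma,N}=E$ and

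$$
\begin{aligned}
Q^{\rm cec}_{\sigma,k}(x,u)&=L(x,u)+\mathbb E_w\{V^{\rm cec}_{\sigma,k+1}(f(x,u,\sigma w))\},\\
V^{\rm cec}_{\sigma,k}(x)&=Q^{\rm cec}_{\sigma,k}(x,\pi^{\rm cec}_k(x)).
\end{aligned}\tag{2}
$$

For $\sigma=0$, the recursions (1) and (2) coincide.

### C. Suboptimality of CEC

The suboptimality from time $k$ onward is

$$
\Delta V_{\sigma,k}(x):=V^{\rm cec}_{\sigma,k}(x)-V^\star_{\sigma,k}(x).
$$

It is nonnegative by backward induction, because (1) minimizes over the input and (2) inserts a particular one. We will estimate it through the advantage function

$$
A_{\sigma,k}(x,v):=Q^{\rm cec}_{\sigma,k}(x,\pi^{\rm cec}_k(x)+v)-V^{\rm cec}_{\sigma,k}(x).\tag{3}
$$

This is the extra cost of deviating from CEC by $v$ at time $k$ and following CEC afterwards.

## III. Analysis of suboptimality

**Assumption 1 (Smoothness).** The functions $f$, $L$ and $E$ are smooth.

**Assumption 2 (Noise).** The $w_k$ are independent and identically distributed, with zero mean and compact support $W$.

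**Assumption 3 (Regularity).** For some $\bar\sigma>0$, the recursion (1) is well defined, with finite and attained minima, for all $k$, $x$ and $|\sigma|\le\bar\sigma$. For $\sigma=0$, each minimizer is unique and satisfies $\nabla_u^2Q^\star_{0,k}(x,\pi^{\rm cec}_k(x))\succ0$.

**Assumption 4 (Locally bounded minimizers).** For each $k$, $\pi^\star_{\sigma,k}(x)=\mathcal O(1)$.

**Remark 1 (Relation to the original hypotheses).** Assumptions 1 to 3 follow from those of [3], which also require unit covariance, as well as uniqueness and a positive definite Hessian for $\sigma\ne0$. Assumption 4 is not listed there. Instead, [3, Lemma 1] infers from the implicit function theorem the stronger property that $\pi^\star_{\sigma,k}(x)$ is smooth in $(\sigma,x)$. This presupposes that the global minimizer stays on the local branch of stationary points, which need not be so (Example 2). Remark 2 gives two situations in which Assumption 4 is automatic.

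We first check that the nominal policy is smooth. We then bound the advantage function from below, and the theorem follows.

**Lemma 1.** *Under Assumptions 1 to 4, each $\pi^{\rm cec}_k$ is smooth.*

*Proof.* Suppose that $V^\star_{0,k+1}$ is smooth, as it is for $k=N-1$. Then $Q:=Q^\star_{0,k}$ is smooth. Write $\pi:=\pi^{\rm cec}_k$ and let $x_j\to x$. The sequence $\pi(x_j)$ is bounded by Assumption 4. Passing to the limit in $Q(x_j,\pi(x_j))\le Q(x_j,u)$ shows that each of its limit points minimizes $Q(x,\cdot)$, and so equals $\pi(x)$.

Thus $\pi$ is a continuous solution of $\nabla_uQ(x,\pi(x))=0$. It is smooth by Assumption 3 and the implicit function theorem. Hence $V^\star_{0,k}(x)=Q(x,\pi(x))$ is smooth, which continues the induction. ∎

**Lemma 2.** *Under Assumptions 1 to 4, for each $k$ and $R>0$ there are $c,C>0$ such that*

$$
A_{\sigma,k}(x,v)\ge c\|v\|^2-C\sigma^4\qquad\text{for }\|x\|,\|v\|\le R,\ |\sigma|\le1.\tag{4}
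$$

*Proof.* We omit the index $k$ of $A$. All estimates refer to the compact set in (4).

*Without noise.* By Assumption 3, $A_0(x,\cdot)$ has minimum value zero, attained only at $v=0$, where its Hessian is positive definite. For $t\in[0,R]$ and a unit vector $e$, Taylor's theorem gives

$$
A_0(x,te)=t^2\int_0^1(1-s)\,e^\top\nabla_v^2A_0(x,ste)\,e\;\mathrm ds .
$$

The integral is continuous in $(x,t,e)$. It is positive for $t>0$ by uniqueness of the minimizer, and for $t=0$ by the Hessian condition. By compactness it is at least some $2c>0$, so

$$
A_0(x,v)\ge2c\|v\|^2.\tag{5}
$$

*Effect of the noise.* Let $G(x,v,d)$ be the cost incurred from state $x$ at time $k$ when we apply $\pi^{\rm cec}_k(x)+v$, follow CEC afterwards, and meet the disturbances $d=(d_k,\dots,d_{N-1})$. By Lemma 1, $G$ is a composition of smooth functions. Unrolling (2), with $\check w=(w_k,\dots,w_{N-1})$, gives

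$$
A_\sigma(x,v)=\mathbb E_{\check w}\{G(x,v,\sigma\check w)-G(x,0,\sigma\check w)\}.
$$

Hence $A$ is smooth. Its first derivative in $\sigma$ at $\sigma=0$ is the expectation of a linear function of $\check w$, which is zero. Its second derivative in $\sigma$ vanishes at $v=0$, because $A_\sigma(x,0)=0$ for all $\sigma$. By the mean value theorem and compactness, $|\partial_\sigma^2A_\sigma(x,v)|\le2b\|v\|$ for some $b>0$. Taylor's theorem in $\sigma$ now gives

$$
A_\sigma(x,v)\ge A_0(x,v)-b\sigma^2\|v\|.\tag{6}
$$

Since $b\sigma^2\|v\|\le c\|v\|^2+b^2\sigma^4/(4c)$, the bounds (5) and (6) imply (4) with $C=b^2/(4c)$. ∎

**Theorem 1.** *Under Assumptions 1 to 4, for $k=0,\dots,N-1$ and uniformly for $x$ in compact sets,*

$$
\Delta V_{\sigma,k}(x)=\mathcal O(\sigma^4),\qquad
\|\pi^\star_{\sigma,k}(x)-\pi^{\rm cec}_k(x)\|=\mathcal O(\sigma^2).
$$

*Proof.* We use backward induction, starting from $\Delta V_{\sigma,N}=0$. Suppose that $\Delta V_{\sigma,k+1}=\mathcal O(\sigma^4)$, and put

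$$
u=\pi^\star_{\sigma,k}(x),\qquad v=u-\pi^{\rm cec}_k(x),\qquad x^+=f(x,u,\sigma w).
$$

Then

$$
\Delta V_{\sigma,k}(x)+A_{\sigma,k}(x,v)
=Q^{\rm cec}_{\sigma,k}(x,u)-Q^\star_{\sigma,k}(x,u)
=\mathbb E_w\{\Delta V_{\sigma,k+1}(x^+)\}.
$$

The first equality uses (3) and $V^\star_{\sigma,k}(x)=Q^\star_{\sigma,k}(x,u)$. The second is the difference of (2) and (1).

Let $x$ range over a compact set, let $w\in W$, and let $|\sigma|$ be small. By Assumption 4, $u$ and $v$ stay in fixed compact sets, and so does $x^+$. Lemma 2 and the induction hypothesis therefore give

$$
\Delta V_{\sigma,k}(x)+c\|v\|^2\le C\sigma^4+\mathbb E_w\{\Delta V_{\sigma,k+1}(x^+)\}=\mathcal O(\sigma^4).\tag{7}
$$

Both terms on the left are nonnegative, so each is $\mathcal O(\sigma^4)$. ∎

The case $k=0$ is the conclusion of [3, Theorem 1].

**Remark 2 (Verifying Assumption 4).** Given Assumptions 1 to 3, each of the following conditions implies Assumption 4.

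(a) *We have $L,E\ge-m$ for some $m\ge0$, and $L(x,u)\to\infty$ as $\|u\|\to\infty$, uniformly for $x$ in compact sets.* In this case $L(x,\pi^\star_{\sigma,k}(x))\le V^\star_{\sigma,k}(x)+Nm$. The value $V^\star_{\sigma,k}(x)$ is at most the expected cost of applying zero inputs, which is $\mathcal O(1)$. Hence $\pi^\star_{\sigma,k}(x)=\mathcal O(1)$. The costs in the numerical example of [3] are of this type.

(b) *The hypotheses of [3] hold with uniqueness understood among all local minimizers.* Suppose that $Q^\star_{\sigma,k}$ is smooth for $|\sigma|<\bar\sigma$, as it is for $k=N-1$. The implicit function theorem extends each minimizer to a smooth local branch of stationary points with positive definite Hessian. These are local minimizers, so they equal $\pi^\star_{\sigma,k}(x)$. Thus $\pi^\star_{\sigma,k}$ and $V^\star_{\sigma,k}$ are smooth, and the argument repeats at time $k-1$. Under this reading of [3], Theorem 1 needs no additional hypothesis.

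## IV. Illustration

Two scalar examples, both solvable by hand, mark the limits of the theorem. In each, $N=1$, $L=0$, and $w=\pm1$ with equal probability. We omit the time index.

**Example 1 (The orders are sharp).** Let $f(x,u,w)=x+u-w^2$ and $E(x)=x^2$. Then $Q^\star_\sigma(x,u)=(x+u-\sigma^2)^2$, and Assumptions 1 to 4 hold. We have $\pi^{\rm cec}(x)=-x$ and $A_\sigma(x,v)=v^2-2\sigma^2v$, which displays the two competing terms of Lemma 2. The result is

$$
\pi^\star_\sigma(x)-\pi^{\rm cec}(x)=\sigma^2,\qquad\Delta V_\sigma(x)=\sigma^4 .
$$

**Example 2 (Boundedness cannot be dropped).** Let $f(x,u,w)=(1+u^2)(1-w^2u)^2$ and $E(x)=x$, so that

$$
Q^\star_\sigma(x,u)=(1+u^2)(1-\sigma^2u)^2 .
$$

For $\sigma=0$, the unique global minimizer is $u=0$, with second derivative $2$. For $\sigma\ne0$, it is $u=\sigma^{-2}$, with value $0$ and second derivative $2+2\sigma^4$. The data are smooth, and the noise has zero mean, unit variance and compact support. Thus Assumptions 1 to 3 hold, and so do all hypotheses listed in [3] when uniqueness refers to global minimizers. However, CEC applies $u=0$ at cost $1$, and therefore

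$$
\pi^\star_\sigma(x)-\pi^{\rm cec}(x)=\sigma^{-2},\qquad\Delta V_\sigma(x)=1\qquad\text{for all }\sigma\ne0 .
$$

The branch that the implicit function theorem produces from $u=0$ consists of local minimizers that are not global for $\sigma\neq0$.

## V. Conclusions

For smooth, unconstrained, finite horizon problems with independent, bounded, zero mean noise, both suboptimality estimates for CEC follow from inequality (7). The nominal minimizers must be unique and nondegenerate, and the optimal inputs must exist and be locally bounded. The boundedness condition cannot be omitted. No further regularity of the stochastic optimal solution is used, because the only closed loop that the proof differentiates is that of the nominal policy.
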